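# A SHORT CONVERGENCE PROOF FOR THE WU–CHEN ALGORITHM FOR DIFFERENTIAL LINEAR COMPLEMENTARITY PROBLEMS WITH A P-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main convergence theorem for the parallel algorithm of Wu and Chen, which combines functional iteration with numerical Laplace inversion. As in that theorem, the linear complementarity system (LCS) has a P-matrix, the time interval is finite, and the time integrals are evaluated exactly. Under a resolvent bound at the quadrature nodes, the superlinear convergence estimate follows from the action of the iteration on powers of $t$. For a fixed problem with bounded source terms and the contour parameters of Wu and Chen, the limit computed with $2P+1$ nodes has error $O(e^{-2.0603\sqrt P}/\sqrt P)$ as $P\to\infty$. This follows from one kernel estimate and Gronwall's inequality, with no condition on the spectrum of the ODE matrix. Two examples show that the resolvent constant cannot be read off from the spectrum and that integrability of the source terms does not suffice for this accuracy.

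**Key words.** dynamic complementarity problems, Laplace inversion, functional iteration, convergence analysis

**AMS subject classifications.** 65L20, 65R10, 65Y05, 90C33

## 1. Introduction.

The subject of this paper is the differential linear complementarity problem (DLCP)

$$\dot x(t)=Ax(t)+By(t)+f(t),\quad y(t)\in\mathrm{SOL}(Nx(t)+g(t),M),\quad t\in(0,T),\tag{1.1}$$

with $x(0)=x_0$. Here $x(t)\in\mathbb R^m$, $y(t)\in\mathbb R^n$, the matrices $A,B,N,M$ are real, and $\mathrm{SOL}(q,M)=\{y:0\le y\perp q+My\ge0\}$. We take $M$ to be a P-matrix, that is, a matrix whose principal minors are all positive.

Time-stepping methods for (1.1), such as the one analyzed in [1], treat the time points one after another. Wu and Chen [10] introduced an algorithm that treats them simultaneously. It alternates between the LCS and the ODE system, and it solves the latter by quadrature along the hyperbola

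$$z(v)=w(v)/t,\qquad w(v)=\mu\,(1+\sin(iv-\gamma)),\qquad v\in\mathbb R,\tag{1.2}$$

where $\mu>0$ and $0<\gamma<\pi/2$. Put $v_p=p\Delta v$, $z_p=z(v_p)$, and $\dot z_p=\dot z(v_p)$, where the dot on $z$ or $w$ denotes $d/dv$. One iteration sets $x_P^{k+1}(0)=x_0$ and, for $0<t\le T$,

$$\begin{cases}y^{k+1}(t)\in\mathrm{SOL}(Nx_P^k(t)+g(t),M),\\[2pt] x_P^{k+1}(t)=e^{tA}x_0+\dfrac{\Delta v}{2\pi i}\displaystyle\sum_{p=-P}^P\dot z_p(z_pI-A)^{-1}\int_0^te^{z_p(t-\tau)}\big(By^{k+1}(\tau)+f(\tau)\big)d\tau.\end{cases}\tag{1.3}$$

Their main result [10, Theorem 2.2] has two assertions. The iterates converge superlinearly to a limit $x_P^*$, with an explicit bound, and for a specific choice of parameters $x_P^*$ differs from $x$ by $O(e^{-2.06\sqrt P}/\sqrt P)$. The proof of the first assertion evaluates $k$-fold nested integrals. The proof of the second imports a quadrature estimate from [9] and propagates it through a series of such integrals. The sum of that series is unbounded in $P$, so a further stability argument is needed; see Remark 2.1. We know of no other proof of the theorem. The later work [11] proves superlinear convergence for a related iteration based on time-stepping.

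Our proof rests on three observations.

- After a rescaling of time, one iteration turns an error bound $t^{l-1}$ into a multiple of $t^l$. This removes the nested integrals.
- For large $P$, a whole strip of hyperbolas around $w(\mathbb R)$ stays outside the disc of radius $2T\|A\|$. The Neumann series then controls the resolvent, and the quadrature estimate can be proved directly.
- The error of $x_P^*$ can be propagated by the exact kernel $e^{tA}$, which does not depend on $P$. The iterates then play no role in the accuracy proof.

The individual tools are known. The induction on powers of $t$ is that of Picard and Lindelöf. The analysis of hyperbolic contours through a strip of analyticity appears in [4, 8], and the treatment of the trapezoidal rule by Poisson summation is surveyed in [7]. For linear problems, contour quadratures that avoid the Laplace transform of the source were analyzed by McLean and Thomée [5], who obtained root-exponential accuracy uniformly in time, and later in [6, 9]. Bounding the effect of a perturbed kernel on a nonlinear Volterra equation is also a familiar step; see, e.g., [3]. Our contribution is to combine these tools into a short and complete proof. It uses no result of [9] or [10]. Apart from textbook analysis, it needs only the unique solvability of a P-matrix complementarity problem.

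Two hypotheses in [10] need care. First, the constant $\phi$ in that theorem is the constant of a resolvent bound, which is said in [10, (2.1b)] to equal $1/\sin\alpha$ when the spectrum of $A$ lies in a sector of half-angle $\alpha$. We prove the estimate for every valid resolvent constant, including $1/\sin\alpha$ whenever it is one, and we show that a valid constant exists under the spectral assumption of [10]. With the value $1/\sin\alpha$ and the spectral assumption alone, the estimate is false. Second, the theorem in [10] mentions integrable $f$ and $g$, while that paper assumes throughout that they are continuous. We use integrability for the first assertion and boundedness for the second, so continuous data are covered. With integrability alone, the second assertion is false.

Section 2 contains the theorem and its proof. Section 3 gives the two counterexamples just mentioned, and section 4 concludes.

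## 2. The kernel form and the convergence proof for the P-matrix LCS.

Throughout, $\|\cdot\|$ is a fixed $\ell_r$ norm, $1\le r\le\infty$, or the induced matrix norm. We write $\|u\|_T=\sup_{0\le t\le T}\|u(t)\|$ and let $\mathcal X$ be the Banach space of bounded measurable functions $u:[0,T]\to\mathbb R^m$ with this norm.

Since $M$ is a P-matrix, $\mathrm{SOL}(q,M)$ consists of exactly one point $Y(q)$ for each $q\in\mathbb R^n$ [2, Theorem 3.3.7]. The following Lipschitz bound is due to Chen and Xiang [1, Corollary 2.1]. We include the standard argument by piecewise linearity.

**LEMMA 2.1.** *For all $q_1,q_2\in\mathbb R^n$,*

$$\|Y(q_1)-Y(q_2)\|\le L\|q_1-q_2\|,\qquad L=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}\|M_{S,S}^{-1}\|.$$

*Proof.* For $S\subseteq\{1,\dots,n\}$, let $Y_Sq$ equal $-M_{S,S}^{-1}q_S$ on $S$ and zero elsewhere, so that $\|Y_S\|\le L$. By uniqueness, $Y=Y_S$ on the closed convex cone $\{q:Y_Sq\ge0,\ q+MY_Sq\ge0\}$. These cones cover $\mathbb R^n$, as one sees by taking $S$ to be the support of $Y(q)$. Hence the segment from $q_1$ to $q_2$ splits into finitely many pieces, each lying in one cone. Adding the bounds for the pieces gives the claim. ∎

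### 2.1. The kernel form of the algorithm.

Let $f$ and $g$ be integrable. For $u\in\mathcal X$ put $F_u(t)=BY(Nu(t)+g(t))+f(t)$. By Lemma 2.1, $F_u$ is integrable, it is bounded if $f$ and $g$ are, and

$$\|F_u(t)-F_{\tilde u}(t)\|\le\Lambda\|u(t)-\tilde u(t)\|,\qquad\Lambda=L\|B\|\|N\|.\tag{2.1}$$

Thus (1.1) is an ODE that is globally Lipschitz in $x$. It has a unique absolutely continuous solution, which satisfies

$$x(t)=e^{tA}x_0+t\int_0^1e^{stA}F_x(t(1-s))\,ds.\tag{2.2}$$

The substitution $\tau=t(1-s)$ puts (1.3) into the same form. It becomes $x_P^{k+1}=\Phi x_P^k$, where

$$(\Phi u)(t)=e^{tA}x_0+t\int_0^1K_P(t,s)F_u(t(1-s))\,ds,\tag{2.3a}$$

$$K_P(t,s)=\Delta v\sum_{p=-P}^PG_{t,s}(v_p),\qquad G_{t,s}(v)=\frac{\dot w(v)\,e^{sw(v)}}{2\pi i}\,(w(v)I-tA)^{-1}.\tag{2.3b}$$

The only property of $A$ needed for the iteration is that the resolvents at the nodes exist and satisfy

$$\|(z_pI-A)^{-1}\|\le\frac{\phi}{|z_p|}\qquad(|p|\le P,\ 0<t\le T).\tag{2.4}$$

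Such a $\phi$ exists under the assumption made in [10], namely

$$\sigma(A)\subseteq\{z\ne0:|\arg(-z)|\le\alpha\},\qquad 0<\alpha<\pi/2-\gamma.\tag{2.5}$$

Indeed, the hyperbola (1.2) lies in the closed sector $|\arg z|\le\pi/2+\gamma$, which then contains no eigenvalue. On that sector $z(zI-A)^{-1}$ is continuous and tends to $I$ at infinity, so it is bounded.

From (2.4) we obtain

$$\|K_P(t,s)\|\le\frac{\Delta v\,\phi}{2\pi}\,\theta(s),\qquad\theta(s)=\sum_{p=-P}^P\left|\frac{\dot z_p}{z_p}\right|e^{s\mu[1-\sin\gamma\cosh v_p]},\tag{2.6}$$

where $\dot z_p/z_p=\dot w(v_p)/w(v_p)$ does not depend on $t$. The kernel $K_P$ is real, because $G_{t,s}(-v)=\overline{G_{t,s}(v)}$ for real $v$. It is also bounded and continuous, so $\Phi$ maps $\mathcal X$ into the continuous functions in $\mathcal X$.

### 2.2. Convergence and accuracy of algorithm (1.3).

**THEOREM 2.2** (cf. [10, Theorem 2.2]). *Let $M$ be a P-matrix and let $f$ and $g$ be integrable on $[0,T]$.*

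1. *Let $\mu>0$, $\gamma\in(0,\pi/2)$, $\Delta v>0$, and $P\ge1$. Let $\phi$ satisfy (2.4); such a $\phi$ exists if (2.5) holds. Then $\Phi$ has a unique fixed point $x_P^*\in\mathcal X$, and for every $x_P^0\in\mathcal X$ and $k\ge1$,*

$$\|x_P^k-x_P^*\|_T\le\frac{\prod_{l=1}^k\Theta_l}{k!}\left(\frac{\Delta v\,\phi L\|B\|\|N\|}{2\pi}\,T\right)^k\|x_P^0-x_P^*\|_T,\tag{2.7a}$$

*where*

$$\Theta_l=l\int_0^1(1-s)^{l-1}\theta(s)\,ds\le\max_{0\le s\le1}\theta(s).\tag{2.7b}$$

2. *Let $f$ and $g$ be bounded, let $A$ be any real $m\times m$ matrix, and choose*

$$\Delta v=\frac{2.0603}{\sqrt P},\qquad\gamma=0.794,\qquad\mu=\frac{\sqrt P}{4}.\tag{2.8}$$

*Then (2.4) holds with $\phi=2$ for all large $P$, and, with the data of (1.1) fixed,*

$$\|x-x_P^*\|_T=O\!\left(\frac{e^{-2.0603\sqrt P}}{\sqrt P}\right)\qquad(P\to\infty).\tag{2.9}$$

*Note.* Estimate (2.7a) is [10, (2.7a)], with the same numbers $\Theta_l$. Estimate (2.9), taken in the Euclidean norm, implies [10, (2.8)].

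*Proof.* **Part A: the convergence estimate (2.7a).** Put $\tilde L=\Delta v\,\phi\Lambda/(2\pi)$. Suppose that $u,\tilde u\in\mathcal X$ satisfy $\|u(t)-\tilde u(t)\|\le at^{l-1}$ on $[0,T]$. Then (2.1), (2.3a), and (2.6) give

$$\|(\Phi u-\Phi\tilde u)(t)\|\le\tilde L\,t\int_0^1\theta(s)\,a\,t^{l-1}(1-s)^{l-1}ds=\frac{\tilde L\Theta_l}{l}\,a\,t^l.$$

Applying this for $l=1,\dots,k$ yields

$$\|\Phi^ku-\Phi^k\tilde u\|_T\le\frac{(\tilde LT)^k\,\Theta_1\cdots\Theta_k}{k!}\,\|u-\tilde u\|_T\qquad(u,\tilde u\in\mathcal X).$$

The $\Theta_l$ are bounded, so some power of $\Phi$ is a contraction and $\Phi$ has a unique fixed point $x_P^*$. Taking $u=x_P^0$ and $\tilde u=x_P^*$ gives (2.7a).

**Part B: the accuracy estimate (2.9).** We first show that

$$\delta_P:=\sup_{0<t\le T}\int_0^1\|K_P(t,s)-e^{stA}\|\,ds=O\!\left(\frac{e^{-2.0603\sqrt P}}{\sqrt P}\right).\tag{2.10}$$

Let $v=\xi+i\eta$ range over the strip $|\eta|\le d:=0.76$. Then $\beta=\gamma+\eta$ lies in $[0.034,1.554]\subset(0,\pi/2)$, so $c\le\sin\beta\le1-c$ for an absolute constant $c>0$. From $w(v)=\mu(1-\sin\beta\cosh\xi+i\cos\beta\sinh\xi)$ we get

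$$|w|=\mu(\cosh\xi-\sin\beta)\ge c\mu\cosh\xi,\qquad|\dot w|\le\mu\cosh\xi,\qquad\Re w\le\mu(1-c\cosh\xi).\tag{2.11}$$

Take $P$ so large that $c\mu\ge2T\|A\|$ and $c\cosh(P\Delta v)\ge2$. The Neumann series gives $\|(wI-tA)^{-1}\|\le2/|w|$ on the strip, and in particular (2.4) holds with $\phi=2$. Hence $G_{t,s}$ is analytic on the strip, and

$$\|G_{t,s}(v)\|\le(\pi c)^{-1}e^{s\mu(1-c\cosh\xi)}.\tag{2.12}$$

Integrating in $s$, we find with $C=4/(\pi c^2)$ that

$$\int_0^1\|G_{t,s}(v)\|\,ds\le\frac{Ce^{-|\xi|}}{\mu}\times\begin{cases}e^{\mu}&\text{for all }\xi,\\ 1&\text{for }|\xi|\ge P\Delta v.\end{cases}\tag{2.13}$$

The first case uses $e^{s\mu}\le e^\mu$, and the second uses $1-c\cosh\xi\le-\frac c2\cosh\xi$.

Fix $s\in(0,1]$. By (2.12), $G_{t,s}$ decays doubly exponentially on the strip, so the Poisson summation formula applies:

$$K_P(t,s)+\Delta v\sum_{|p|>P}G_{t,s}(v_p)=\sum_{j\in\mathbb Z}\int_{\mathbb R}G_{t,s}(v)\,e^{2\pi ijv/\Delta v}\,dv.$$

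The term $j=0$ equals $e^{stA}$ by Cauchy's formula. To see this, close the arc $w([-R,R])$ by its vertical chord. For large $R$ the resulting curve winds once around the disc $|w|\le T\|A\|$, which contains $\sigma(tA)$, and the contribution of the chord tends to zero as $R\to\infty$.

For $j\ne0$, move the path of integration to $\Im v=d\operatorname{sign}j$, where the exponential factor has modulus $e^{-2\pi d|j|/\Delta v}$. Now take norms, integrate in $s$, and use (2.13):

$$\delta_P\le\frac C\mu\left(2e^\mu\sum_{j\ne0}e^{-2\pi d|j|/\Delta v}+\Delta v\sum_{|p|>P}e^{-|p|\Delta v}\right)\le\frac{4C}{\mu}\left(\frac{e^\mu}{e^{2\pi d/\Delta v}-1}+e^{-P\Delta v}\right).$$

By (2.8), we have $2\pi d/\Delta v-\mu>2.067\sqrt P$ and $P\Delta v=2.0603\sqrt P$. Since $\mu=\sqrt P/4$, this proves (2.10).

Next let $\epsilon=x_P^*-x$. Subtracting (2.2) from $x_P^*=\Phi x_P^*$ gives

$$\epsilon(t)=\int_0^te^{(t-\tau)A}\big(F_{x_P^*}-F_x\big)(\tau)\,d\tau+t\int_0^1\big(K_P(t,s)-e^{stA}\big)F_{x_P^*}(t(1-s))\,ds.$$

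With $\kappa=\max_{0\le t\le T}\|e^{tA}\|$, it follows from (2.1) that

$$\|\epsilon(t)\|\le\kappa\Lambda\int_0^t\|\epsilon(\tau)\|\,d\tau+T\delta_P\big(\|F_x\|_T+\Lambda\|\epsilon\|_T\big).$$

Gronwall's inequality yields $\|\epsilon\|_T\le Te^{\kappa\Lambda T}\delta_P(\|F_x\|_T+\Lambda\|\epsilon\|_T)$. For large $P$ we have $\Lambda Te^{\kappa\Lambda T}\delta_P\le\frac12$, and therefore

$$\|x-x_P^*\|_T\le2Te^{\kappa\Lambda T}\|F_x\|_T\,\delta_P.\tag{2.14}$$

The factor in front of $\delta_P$ does not depend on $P$, so (2.9) follows from (2.10). ∎

*Remark* 2.1 (why the exact kernel is used). The argument in [10, (2.12)–(2.16)] propagates the quadrature error with the majorant (2.6). This multiplies it by $\sum_{k\ge0}(\tilde LT)^k\Theta_1\cdots\Theta_k/k!$, which is finite for each $P$. However, the node $p=0$ alone gives $\Theta_1\ge\int_0^1e^{s\mu(1-\sin\gamma)}ds$. Under (2.8) we thus have $\Delta v\,\Theta_1\to\infty$, and the sum is unbounded in $P$ whenever $B$ and $N$ are nonzero. The majorant discards the cancellation between the nodes, which (2.10) retains.

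*Remark* 2.2 (about the constants). Estimate (2.9) is asymptotic, and we have not optimized its constant or the threshold for $P$. Both depend on $A$ in general. If $A$ is symmetric negative semidefinite and the norm is Euclidean, the Neumann series is not needed. On the strip we have $|\arg w|\le\pi/2+1.554$, so $\|(wI-tA)^{-1}\|\le1/(|w|\cos1.554)$. For such matrices the same proof gives (2.10) with a constant and a threshold independent of $A$ and $T$.

## 3. Two examples concerning the hypotheses.

In both examples the norm is Euclidean, $T=1$, $x_0=0$, $n=1$, $M=1$, $g=0$, and the parameters are given by (2.8). The spectrum of $A$ is $\{-1\}$, so (2.5) holds with $\alpha=1/2$. The examples are not used in the proof of Theorem 2.2.

### 3.1. The resolvent constant.

Let $f=0$ and, for $b>0$,

$$A=\begin{pmatrix}-1&b\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad N=\begin{pmatrix}-1&0\end{pmatrix},\qquad x_P^0\equiv\begin{pmatrix}1\\0\end{pmatrix}.$$

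Then $x_P^*\equiv0$ and $y^1\equiv1$. The $(1,2)$ entry of $(wI-A)^{-1}$ is $b/(w+1)^2$. Hence the first component of $x_P^1(1)$ is $b\rho_P$, with $\rho_P$ independent of $b$. Applying (2.10) with $b=1$ shows that $\rho_P\to\int_0^1se^{-s}ds>0$.

Fix $P$ with $\rho_P>0$ and let $b\to\infty$. For $k=1$ the left side of (2.7a) tends to infinity, while the right side depends on $b$ only through $\phi$. So (2.7a) cannot hold in general with $\phi=1/\sin\alpha$, or with any constant determined by the spectrum and the contour alone.

### 3.2. An unbounded source term.

Let $m=1$, $A=-1$, and $B=N=0$. Then

$$x_P^*(1)-x(1)=\int_0^1\big(K_P(1,s)-e^{-s}\big)f(1-s)\,ds.$$

Suppose this were $O(e^{-2.06\sqrt P}/\sqrt P)$ for every $f\in L^1(0,1)$. The uniform boundedness principle would give $\max_{0\le s\le1}|K_P(1,s)-e^{-s}|\to0$, and in particular $K_P(1,0)\to1$. On the other hand, (1.2) and (2.11) show that, for real $v$ and large $\mu$,

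$$\Im\frac{\dot w}{w+1}=\Im\frac{\dot w}{w}+O(\mu^{-1}e^{-|v|}),\qquad\Im\frac{\dot w}{w}=\frac{\cos\gamma}{\cosh v-\sin\gamma}.$$

Since $\Delta v\to0$, $P\Delta v\to\infty$, and $\mu\to\infty$, we obtain

$$K_P(1,0)=\frac{\Delta v}{2\pi}\sum_{p=-P}^P\Im\frac{\dot w(v_p)}{w(v_p)+1}\longrightarrow\frac1{2\pi}\int_{\mathbb R}\frac{\cos\gamma\,dv}{\cosh v-\sin\gamma}=\frac12+\frac\gamma\pi<1.$$

Here the integral is the total increase $\pi+2\gamma$ of $\arg w$ along the hyperbola. This contradiction shows that the accuracy estimate fails for some integrable $f$.

## 4. Conclusions.

Writing the Wu–Chen algorithm with the kernel $K_P$ reduces its analysis for a P-matrix LCS to two bounds. The pointwise bound (2.6) gives superlinear convergence for integrable data under the resolvent condition (2.4). The integral bound (2.10) gives the asymptotic accuracy of the limit for bounded data and the parameters (2.8), with a constant independent of $P$. For large $P$ the argument also covers any fixed matrix $A$ with zero, imaginary, or unstable eigenvalues, a case left open in [10, Remark 2.1], without changing the contour. The interpolated scheme and the Z-matrix variant in [10] are the subject of separate theorems there and are not treated here.
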